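# Smooth Memoryless Range Feedback with Order-Optimal Path Length among Unknown Obstacles in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a velocity-controlled ball robot in $\mathbb R^n$, $n\ge3$, that measures only its position and its distance to the nearest obstacle, both exactly. We study navigation programs that alternate between moving straight to the goal and executing finite decision trees of range tests. Every locally finite program of this kind can be realized by one $\mathcal C^\infty$, time-invariant, memoryless feedback law, up to small errors and one initial transient.

We apply this to connected free spaces whose boundary lies in a known ball and has unique projections in a layer of known width $\mu$, with the goal outside that layer. A single law is safe and almost globally asymptotically stabilizing in all of them, whatever the convexity or topology of the obstacles. From almost every start, its path exceeds the straight-line distance by at most $C_nA/\mu^{n-2}$, where $A$ is the boundary area. For fixed dimension and fixed ratio of the inflated robot radius to $\mu$, this order is optimal even among randomized planners with unlimited memory. The law is not in closed form, and no robustness to noise is claimed.

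## 1 Introduction

### 1.1 Motivation

Sensor-based navigation offers two kinds of guarantee. Smooth reactive laws converge when the obstacles have favorable shapes. Algorithms with memory handle general shapes and bound the distance traveled, but they switch between modes.

Smaili and Berkane [1, Problem 1] ask for a smooth function of position, distance and bearing that is safe and renders the goal almost globally asymptotically stable (AGAS). Their problem assumes only that the distance is regular near the obstacles. Their solution, Safe Penalty-based Feedback (SPF), also needs a curvature condition. Some such condition is unavoidable for SPF: it never increases its potential, so it cannot escape a strict local minimum on the boundary.

This leaves two questions. Can a smooth memoryless law do without shape conditions? If so, how much efficiency does it lose to a planner that builds a map? For $n\ge3$, under the assumptions of Section 3, we show that it can, and that the worst-case loss in path length does not grow with the size or complexity of the environment.

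### 1.2 Related Work

With a known map, smooth almost global feedback can be obtained from navigation functions [2] or cell decompositions [3]. The continuous local laws of [1, 4, 5, 6] require sufficiently curved obstacles. Other designs use star-shaped obstacle models [7] or sensing regions tuned to the obstacles [8].

Memory removes these restrictions. In the plane, Bug1 [9] travels at most the initial distance plus $1.5$ times the total perimeter. Hybrid feedback handles planar non-convex obstacles [10] and convex obstacles in $\mathbb R^n$ [11]. Brown Kramer and Sabalka [12] obtain optimally competitive navigation in $\mathbb R^n$, for a fixed clearance, by depth-first search of a stored grid. The planner realized below combines their grid search with the leaving rule of Bug1, and our lower bound uses a hidden-opening argument like theirs. On graphs, giving up memory is costly: memoryless routing in convex subdivisions can need quadratically many steps [13].

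Storing information in a position is also an existing idea. Di Luna et al. [14, 15] use it for oblivious robots that jump between computed points, and [14] deals with false initial information. Those rules are discrete in time and need not be continuous. Differential equations in $\mathbb R^3$ can simulate automata [16], and the chaining of contracting regions follows [17]. What is needed here is one smooth law that works in every admissible environment and from almost every start, with a uniform bound on length. We know of no earlier result of this kind.

### 1.3 Contributions and Organization of the Paper

There are three contributions, all for $n\ge3$ and exact measurements.

1. Theorem 1 converts any locally finite program of finite range-test maneuvers into a smooth static law. It requires no regularity of the obstacles.
2. Theorem 2 gives safety, AGAS and a path length linear in the boundary area under Assumptions 1 and 2. The law does not use the bearing.
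3. Theorem 3 shows that memory, randomization and bearing measurements cannot improve that order, for fixed dimension and fixed ratio of inflated robot radius to layer width.

Section 2 fixes notation, Section 3 states the problem, Section 4 contains the results and proofs, and Section 5 concludes.

## 2 Notation

The Euclidean norm is $\|\cdot\|$, the open ball is $\mathcal B(x,r)$, and $d_{\mathcal A}$ is the distance to a set $\mathcal A$. Pairs $(x,s)\in\mathbb R^n\times\mathbb R$ carry the norm $\max\{\|x\|,|s|\}$. A *ray* is a half-line from the origin, and a *plane* is two-dimensional. The symbols $C_n,c_n$ denote positive constants that depend only on $n$ and may change between occurrences.

## 3 Problem formulation

As in [1], a robot of radius $R$ with safety margin $\epsilon$ moves in a free space $\mathcal X\subset\mathbb R^n$ according to $\dot x=u$. Put
$$r_0=R+\epsilon,\qquad d=d_{\complement\mathcal X}-r_0,\qquad \mathcal X_\epsilon=\{d\ge0\},\qquad \Sigma=\{d=0\}.$$
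The function $d$ is 1-Lipschitz. The goal is $x_d=0$ and the nominal input is $-x$. The designer knows two numbers, $\mu\in(0,r_0]$ and $D>0$.

**Assumption 1 (Unique projection).** For some $h>r_0+\mu$, every point at distance less than $h$ from $\complement\mathcal X$ has a unique nearest point in its closure.

**Assumption 2 (Feasibility and size).** The set $\mathcal X_\epsilon$ is connected, $d(0)\ge\mu$, and $\emptyset\ne\Sigma\subset\mathcal B(0,D)$.

Assumption 1 is the projection assumption of [1], together with the restriction placed there on the layer width. An environment satisfying both assumptions is *admissible*.

By Federer [18, Theorem 4.8], on $\{0<d_{\complement\mathcal X}<h\}$ the gradient $\eta=\nabla d$ exists, has unit norm, is locally Lipschitz, and has straight integral curves. Hence $\Sigma$ is a compact $\mathcal C^{1,1}$ hypersurface, and
$$d(y+s\eta(y))=s\qquad(y\in\Sigma,\ |s|\le\mu).\tag{1}$$
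In particular, its principal curvatures are at most $1/\mu$ in absolute value almost everywhere.

Let $\Sigma_i$ be the components of $\Sigma$, with areas $A_i$ and total area $A$. The *collars* $\mathcal N_i=\{y+s\eta(y):y\in\Sigma_i,\ 0\le s\le\mu\}$ are the components of $\{0\le d\le\mu\}$. On $\mathcal N_i$ we have $d=d_{\Sigma_i}$. Each collar contains a ball of radius $\mu/2$, so the area formula gives
$$c_n\mu^n\le\operatorname{vol}\mathcal N_i\le2^{n-1}\mu A_i.\tag{2}$$

**Problem 1.** Find one smooth function $\kappa$ such that, in every admissible environment, the system
$$\dot x=\kappa(x,d(x))\tag{3}$$
leaves $\mathcal X_\epsilon$ forward invariant, renders the goal AGAS, and has path length of the smallest possible order in $A$.

## 4 Main Results

We first describe the algorithms to be realized. A node of a decision tree stands for the entire history of a maneuver, so there is no bound on how much a maneuver may remember.

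**Definition 1 (Maneuver).** A *maneuver* $M$ consists of:

- a finite rooted tree with a waypoint $p_q\in\mathbb R^n$ at each node $q$, the root waypoint being $p$;
- a threshold $\theta_q$ and two children $q^-,q^+$ at each internal node;
- a compact interval $J$, a *level* $c\in J$, and a *tolerance* $0<\delta\le\|p\|/10$.

The *route* of a root-to-leaf branch is the polygon through its waypoints. A branch is *consistent* with $d$ if it takes $q^+$ only when $d(p_q)>\theta_q-\delta$, and $q^-$ only when $d(p_q)<\theta_q+\delta$. The maneuver is *valid* for $d$ if $|d(p)-c|<\delta$ implies that $d\in J$ along every consistent route.

Repeated waypoints allow several tests at one place. Identical subtrees allow moves without a test. Write $J_k$ for the closed $k\delta$-neighborhood of $J$.

**Definition 2 (Program).** The *footprint* $F_M$ is the product of the closed $\delta$-neighborhood of all routes of $M$ with $J_6$. The *trigger set* is
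$$T_M=\{(x,s):\|x-p\|\le\delta/100,\ |s-c|\le\delta/100\}.$$
A *program* is a countable family of maneuvers with $J_6\subset(0,0.8\mu]$ whose footprints are locally finite in $\mathbb R^n\times(0,\infty)$.

**Theorem 1 (Realization).** Let $n\ge3$ and $\alpha>0$, and fix a program. There is $\kappa\in\mathcal C^\infty(\mathbb R^n\times\mathbb R,\mathbb R^n)$ satisfying
$$\|\kappa(x,s)\|\le\|x\|,\qquad \kappa(x,s)=0\ \ (s\le0),\qquad \kappa(x,s)=-x\ \ (s\ge0.9\mu)\tag{4}$$
with the following property. Let $d:\mathbb R^n\to\mathbb R$ be any 1-Lipschitz function for which all maneuvers are valid. For almost every $x_0\in\{d>0\}$, the trajectory of (3), suitably reparametrized, consists of at most one initial *false start*, followed by alternating *flights* and *runs*. Every run is followed by a flight.

**(a)** A run of $M$ occurs only if $|d(p)-c|<\delta$. It follows a consistent route from beginning to end within distance $\delta$. Its length exceeds that of the route by at most $\delta$.

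**(b)** A flight solves $\dot x=-x+f(t)$ with
$$\int\|f\|\,dt\le\alpha\min\{\mu,\sup d\},$$
where the supremum is over the flight. If it meets $T_M$, then a run of some maneuver begins before $x$ leaves $\mathcal B(p,\delta)$. A flight not followed by a run converges to $0$ or to a point of $\{d=0\}$.

**(c)** A false start has length at most $4\Lambda+2\delta$. Here $\Lambda$ is the length of a possibly empty sequence of consecutive edges of one route of one maneuver, on each of which $d$ takes a value in $J_3$. False starts occur only from a set of volume at most $\alpha$.

The construction gives each node of each tree its own thin channel, so that the robot's position identifies the node. Robots that meet a channel by accident are moved aside. A false start occurs when the robot begins inside a channel, and so inherits a history that never happened.

*Proof.* **Step 1: Local vector fields.** Fix $\nu\ne0$ and $H=\{\nu^\top x=1\}$. On $\{\nu^\top x>0\}$ use the lateral coordinate $y=x/(\nu^\top x)\in H$ and a height $z$. The height is either $\log(\nu^\top x)$, called *flat*, or $\log(\|x\|/r)$, called *round*. In both cases the nominal flow is $\dot y=0$, $\dot z=-1$, which we call *falling*.

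A *stage* consists of a bounded open convex set $O\subset H$, a target, and a smooth cutoff $\chi:\mathbb R\to[0,1]$. The target is a point or line in $H$ whose orthogonal projection $\pi$ satisfies $\pi(O)\subset O$. A *plate* executes finitely many stages in succession:
$$\dot z=-1,\qquad \dot y=K\sum_j\beta_j(z)\,\chi_j(s)\,\mathbf 1_{O_j}(y)\,(\pi_jy-y),\qquad s=d(x).\tag{5}$$
The $\beta_j\ge0$ are smooth with integral one. Their supports are disjoint intervals in $(-\tau,\tau)$, ordered from top to bottom.

The *box* of the plate is $\{y\in\overline Q,\ |z|\le\tau\}$, where $Q$ is a convex set containing all $O_j$. Its *window* $W$ is a compact interval containing the supports of the cutoffs. The field is smooth except on the *cuts*
$$\{y\in\partial O_j,\ z\in\operatorname{supp}\beta_j,\ s\in W\}.$$

A stage leaves $y\notin O$ fixed. It moves $y\in O$ monotonically along the segment to $\pi y$, so the distance moved is bounded independently of $K$. We call the stage *full* if its cutoff equals one throughout. A full stage multiplies the distance to the target by $e^{-K}$.

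The plate for a node $q$ is called a *conveyor*. It is built on a segment $[a,b^+]$ whose line misses the origin, with an interior point $b^-$ near $b^+$. Take a flat chart whose hyperplane contains the segment. Choose Euclidean coordinates $y=(y_1,\xi)\in\mathbb R\times\mathbb R^{n-2}$ with $a=0$ and $b^\pm=(L^\pm,0)$. For a small width $w$, set
$$B=(-w,L^++w)\times\{\|\xi\|<w\},\qquad Q=(-w,L^++w)\times\{\|\xi\|<3w\}.$$
The *mouth* is $B\cap\{y_1<w\}$. The hyperplane $y_1=(L^-+L^+)/2$ splits $B$ into open parts $B^\pm\ni b^\pm$. Fix a *side line* $\mathbb R\times\{\xi^*\}$ with $\|\xi^*\|=2w$.

The window is $J_5$, and the cutoffs are as follows:

- $\chi_{\rm out}=1$ on $J_4$, with support in $J_5$;
- $\chi_{\rm in}=1$ on $J_1$, with support in $J_2$;
- $\chi_{\rm gate}=0$ for $|s-c|\le\delta/4$, and $\chi_{\rm gate}=1$ for $|s-c|\ge\delta/3$;
- $\chi_{\rm test}=0$ for $s\le\theta_q-\delta/2$, and $\chi_{\rm test}=1$ for $s\ge\theta_q+\delta/2$, with $\theta_q$ arbitrary at a leaf.

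| Stage | Set | Target | Cutoff |
|---|---|---|---|
| 1 | $Q\cap\{y_1>w\}$ | side line | $\chi_{\rm out}$ |
| 2 (roots only) | $Q\cap\{y_1<w\}$ | side line | $\chi_{\rm out}\chi_{\rm gate}$ |
| 3 | $B$ | $b^-$ | $\chi_{\rm in}$ |
| 4 | $B$ | $b^+$ | $\chi_{\rm in}\chi_{\rm test}$ |
| 5 | $B^-$ | $b^-$ | $\chi_{\rm in}$ |
| 6 | $B^+$ | $b^+$ | $\chi_{\rm in}$ |

Stages 1 and 2 turn away robots that should not enter. Stage 3 transports, stage 4 tests the range, and stages 5 and 6 turn a partial response into a definite choice.

**Step 2: Placement.** Call two maneuvers *neighbors* if their footprints meet. Each has finitely many neighbors, including itself. Enumerate the maneuvers and choose $\omega_M>0$ such that
$$\omega_{M_j}\le2^{-j}\alpha\min J_6(M_j)\quad(j\ge1),\qquad \sum_{M'\text{ neighbor of }M}\omega_{M'}\le\delta_M/100.\tag{6}$$

*Shells.* For each $M$, let $p'\in[0,p]$ be at distance $\delta/5$ from $p$. Prepend a root with waypoint $p'$ and two identical subtrees. The symbol $p$ keeps its meaning.

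Choose radii $r_M\in(\|p\|-\delta/8,\|p\|-\delta/10)$ that differ from one another and from the norms of all waypoints. Thicken the sphere of radius $r_M$ to a closed shell $S_M$ within that range of radii. Make it so thin that it contains no waypoint of a neighbor and meets no other neighbor's shell.

*Entrances.* For $M$ use the lateral coordinate with $\nu=p/\|p\|^2$, which is 2-Lipschitz on $\mathcal B(p,\delta)$. Let $Y\subset H$ be the closed ball of radius $\delta/40$ about $p$. Choose $\rho>0$ with
$$3^{n-1}(\sqrt n+1)\rho\le\omega_M/2.\tag{7}$$
Tile $H$ by closed cubes of side $\rho$ and keep those meeting $Y$. The *axis* of a cube is the line through its center and the origin. Generic translations of the tilings make all axes in the program distinct.

The *zone* of a cube is the concentric open cube of side $2\rho$. Color the cubes by their grid coordinates modulo 3. There are $3^{n-1}$ colors, and zones of one color are at least $\rho$ apart.

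Assign to the cubes disjoint closed intervals of radii inside $S_M$, with the intervals of each color consecutive. The *entrance* of a cube is the point on the ray through its center at the lower end of its interval. Give each cube its own copy of the tree. The two added edges, from the entrance to $p'$ and from $p'$ to $p$, lie within $\delta/5$ of $p$ and have total length at most $0.35\delta$.

*Segments.* Enumerate the nodes of all copies, parents before children. The start $a_q$ of a root is its entrance. Given $a_q$, choose $b_q^+$ near $p_q$, outside the affine span of $a_q$ with any one axis or any one earlier segment or drop (drops are defined next). These are countably many sets of dimension at most two, so the choice is possible because $n\ge3$.

Choose $b_q^-\in(a_q,b_q^+)$ near $b_q^+$. If $q$ is internal, put $a_{q^\pm}=(1-\gamma)b_q^\pm$. Take $\gamma>0$ so small that the *drops* $[b_q^\pm,a_{q^\pm}]$ miss all earlier segments and drops. We also require that $b_q^\pm$ and the drops lie within $\delta/20$ of $p_q$ and outside the shells of all neighbors.

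By induction, the segments $[a_q,b_q^+]$ are pairwise disjoint and their lines miss the origin. A drop meets only the two segments that it joins. The only segment coplanar with a cube's axis is the root segment of that cube. We build a conveyor on each segment.

*Screens.* Let $C$ be a cube with center $y_C$, and let $y\in C$. For $r$ interior to the interval of $C$, consider the arc
$$\{x:\|x\|=r,\ y(x)\in[y_C,y]\}.$$
These arcs lie in one plane containing the axis. The root segment of $C$ lies at smaller radii, and every other segment meets that plane at most once. So, for all but finitely many $r$, the arc misses the segments of all neighbors.

The same is then true of a cap $\{\|x\|=r,\ y(x)\in\overline O\}$, where $O$ is a small open convex neighborhood of $[y_C,y]$ in the zone. Finitely many such sets $O$ cover $C$, and we may take their radii distinct. On each cap build a round plate, called a *screen*. It has $Q=O$, one stage with target $y_C$, window $[c-\delta,c+\delta]$, and cutoff equal to one for $|s-c|\le\delta/4$.

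Finally, fix $k_M>0$ such that $2k_M$ is smaller than each of the following: $\rho$, a Lebesgue number for the cover of $Y$ by the sets $O$, and the distance from $S_M$ to the other neighbors' shells.

**Step 3: Sizes and gains.** The *core* of a plate is its segment or cap times its window. The cores are compact, pairwise disjoint and locally finite.

Each conveyor has a *corridor* leading to it. This is $J_5$ times its incoming drop or, for a root, $J_5$ times the part of the central ray in its cube's interval. Besides that conveyor, a corridor meets only the core of the parent or the cores of that cube's screens.

For each plate $P$, choose $g_P\in(0,\delta/2]$ no larger than the distance from its core to the other cores and to the corridors that it does not meet. Its *halo* is the $g_P/10$-neighborhood of its core. Halos are disjoint and lie in the footprints. Put
$$N_P=1+2\Big(\delta+\max_{\text{core}}\|x\|\Big)\Big/g_P.$$
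Choose $w$ and $\tau$, parents first, and then the gains $K$, to satisfy the following conditions. Each plate is subject to finitely many of them.

- **(S1)** Each box lies within $g_P/20$ of its segment or cap, with $e^\tau\le2$ and $2\tau\max_{\rm box}\|x\|\le g_P/20$. The radii of a screen's box lie in its cube's interval. A conveyor has $10w\le g_P/20$ and $3w<L^-$.
- **(S2)** Rays through a mouth follow its corridor so closely that, for $s\in J_5$, they meet there only halos of plates whose cores meet the corridor. For a non-root conveyor, these rays pass through the parent's set $B\cap\{y_1>w\}$, and their length between the two boxes is at most $\delta/10$.
- **(S3)** For each $M$, the sum of $10w_PN_P$ over all conveyors of its neighbors is at most $k_M$.
- **(S4)** A full stage 1 or 2 takes its set outside $B$. A full stage 3 or 4 takes $B$ into $B^-$ or $B^+$ respectively, within $w$ of the target. A full screen, or a full stage 5 or 6 at an internal node, takes its set into a ball about the target all of whose rays pass through the next mouth.

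Each of stages 3–6 moves $y$ by at most $\operatorname{diam}B$. After a full stage 3, the later stages move it by at most $2(\|b^+-b^-\|+w)$ in total. Since each tree is finite, the small quantities in Steps 2 and 3 can also be chosen to give the following.

- **(S5)** Passing through consecutive conveyors and drops whose edges have total length $\ell$ costs length at most $4\ell+\delta/4$. It costs at most $\ell+\delta/4$ if stage 3 is always full. The conveyor boxes and the tubes of rays joining parents to mouths have total volume at most $\alpha$.

**Step 4: Smoothing.** Let $v(x,s)$ be given by (5) on each box times its window, and by $-x$ elsewhere. It is smooth on the open set $G$ obtained by removing the cuts from $\mathbb R^n\times(0,\infty)$.

Take a locally finite smooth partition of unity $\{\varphi_j\}$ on $G$ with compact supports. The boxes miss the origin, so there are $\sigma_j\in(0,1]$ with $\sigma_j\|v\|\le\|x\|$ on $\operatorname{supp}\varphi_j$ and $\|\sigma_j\varphi_jv\|_{\mathcal C^j}\le2^{-j}$. Let $\zeta$ be a smooth cutoff equal to $0$ for $s\le0.8\mu$ and to $1$ for $s\ge0.9\mu$. Define
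$$\kappa(x,s)=(1-\zeta(s))\sum_j\sigma_j\varphi_j(x,s)v(x,s)-\zeta(s)x.\tag{8}$$
The series converges with all its derivatives, and (4) holds.

The function $\kappa$ vanishes off $G$ and is a positive continuous multiple of $v$ on $G$. The closed loop is locally Lipschitz and forward complete. Its trajectories starting in $G$ therefore trace exactly the maximal forward trajectories of $\dot x=v(x,d(x))$ in $G$. We use the latter parametrization from now on.

Suppose a trajectory tends to a cut of stage $j$ in finite time. Just before that time, no other stage acts. A lateral position outside $\overline O_j$ would stay fixed, and one in $O_j$ would stay on a compact segment in $O_j$. Thus $y\in\partial O_j$ on a time interval, and hence at a rational time.

The cones over the countably many sets $\partial O_j$ are null, and the flow maps are locally bi-Lipschitz. So these trajectories, and those starting on a cut, come from a null set of initial conditions. We discard that set.

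**Step 5: Runs and false starts.** A *visit* to a plate $P$ begins when $x$ is in its box and $d(x)$ is in its window. It ends when $z=-\tau$. While $d$ is outside the window the robot only falls, so by (S1) the whole visit stays in the halo.

Visits are therefore disjoint, and consecutive visits are to different plates. Since $d$ is 1-Lipschitz, the robot falls at least $0.8g_P$ between a visit to $P$ and the next visit. Only finitely many visits occur in a compact time interval.

Call a visit *proper* if it begins at a positive time. A proper visit that begins with $d$ interior to the window begins on the top face. Call a conveyor visit *loaded* if one of stages 3–6 moves the robot. Before that happens, or if it never does, the robot travels at most $g_P/10\le\delta/20$.

Consider a proper conveyor visit with initial range $d_0$.

- If $d_0\notin J_3$, then $d$ stays outside $J_2$, and the visit is not loaded.
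- If $d_0\in J_3$, the visit begins on top and stage 1 is full. At the start of stage 3 the robot is either in the mouth or outside $B$. In the second case it stays outside $B$.

Suppose a proper visit to a root is loaded. Then stage 2 was not full, so $|d-c|<\delta/3$ somewhere in the box. Hence $|d(p)-c|<\delta$. Every consistent partial branch extends to a consistent branch. Validity therefore gives $d\in J_1$ on the boxes and drops along any such partial branch, including the two added edges.

We now argue by induction along the tree, with the robot in the mouth of $q$. Stage 3 is full, so stage 4 takes place within $\delta/2$ of $p_q$. It does nothing if $d(p_q)\le\theta_q-\delta$, and it is full if $d(p_q)\ge\theta_q+\delta$. The robot avoids the cuts, so it lies in $B^-$ or $B^+$ after stage 4, and this choice is consistent.

Stage 5 or 6 is then full. By (S2) and (S4), the next visit begins in the mouth of the chosen child. This continues to a leaf. We call this piece of trajectory a run, and (a) follows from (S5).

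We claim next that a loaded visit to a non-root conveyor, unless it is the first visit of the trajectory, is immediately preceded by a visit to the parent that is loaded or improper. Indeed, such a visit begins on top, in the mouth, with range within $\delta/20$ of $J_2$. Trace its ray backward. By (S2), the preceding visit was to the parent and ended in $B\cap\{y_1>w\}$. If that visit were proper and not loaded, it would have begun with $d_0\in J_3$ and the same $y_1$. Stage 1 would then have moved the robot out of $B$, a contradiction.

Thus every loaded visit belongs either to a run or to one exceptional chain, which starts with the first visit and descends one branch. This chain, with any fall preceding it, is the false start.

The same backward tracing shows that a false start begins in a conveyor box or in a tube from (S5). Each of its loaded visits contains a point where $d\in J_2$, so the corresponding edge contains a point where $d\in J_3$. By (S5), its length is at most
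$$4(\Lambda+0.35\delta)+\delta/4+\delta/20+\delta/10\le4\Lambda+2\delta.$$
This proves (c).

**Step 6: Flights.** The remaining pieces are the flights. They contain no loaded visit. Writing $\dot x=-x+f$, we have $\frac{d}{dt}\|x\|\le-\|x\|+\|f\|$, and hence
$$\operatorname{length}x([t_0,t_1])\le\|x(t_0)\|-\|x(t_1)\|+2\int_{t_0}^{t_1}\|f\|\,dt.\tag{9}$$

An unloaded conveyor visit contributes at most $10w\le g_P/20$ to $\int\|f\|$, and the norm decreases during a screen visit. So, within a flight, the norm at the start of the next visit is at least $g_P/2$ below the norm at the start of a visit to $P$.

It follows that a flight visits $P$ at most $N_P$ times. It visits the screens of a maneuver at most once each, in decreasing order of radius. By (S3), the conveyors of all neighbors of $M$ together contribute at most $k_M$.

*The plates of $M$ contribute at most $\omega_M$ to a flight.* Consider the interval from the start of the first visit to a screen of $M$ to the end of the last. By the monotonicity just proved, all visits in this interval start in $S_M$, and the norm stays at or above the inner radius of $S_M$.

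As long as $(x,d)\in\mathcal B(p,\delta)\times J_6$, only plates of neighbors are visited. The only screens visited are then those of $M$, and conveyors change $y$ by less than $\rho$ in total. So, for each color, the screens of at most one cube $C$ move the robot.

Each such movement reduces $\|y-y_C\|$ by its own length, so these movements total at most $(\sqrt n+1)\rho$. In a screen $\|f\|\le\|\dot y\|$, because $\|x\|\le\|y\|$. By (7), the total contribution of screens and conveyors is at most $\omega_M/2+k_M\le\omega_M$.

By (9), the distance traveled is then less than $\delta/20$. The interval starts within $\delta/5$ of $p$ with $d\in J_1$, so the robot never leaves $\mathcal B(p,\delta)\times J_6$ during it. This proves the claim. The integral bound in (b) now follows from (6).

*Triggering.* Suppose a flight meets $T_M$ at a time that we relabel $0$, and continues until the time $t_1$ with $e^{-t_1}p=p'$. While it remains in $F_M$, the claim and (6) give $\|x(t)-e^{-t}p\|\le\delta/50$. Therefore, throughout $[0,t_1]$,
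$$\|x-p\|\le0.22\delta,\qquad |d(x)-c|\le0.24\delta,\qquad y(x)\in Y.$$
These bounds also prevent the solution from ceasing to exist before $t_1$. The robot starts outside the outer sphere of $S_M$ and finishes inside its inner sphere.

During its first crossing of the shell, only conveyors can raise the norm. The robot thus stays within $k_M$ of $S_M$ and meets no screen of another maneuver. Until a screen moves it, $y$ changes by at most $2k_M$. By the choice of $k_M$, it reaches the top of some screen of $M$ with $y\in O$.

That screen is full, and later screens of the same cube can only bring $y$ closer to $y_C$. By (S2) and (S4), the robot enters the root's mouth before $t_1$. There stages 1 and 2 do not move it, and stage 3 does. So a run begins before $t_1$, a contradiction.

Finally, consider a flight not followed by a run. If it lasts for infinite time, it tends to $0$ because $f$ is integrable. Otherwise it has a limit outside $G$, where $d=0$ because cuts were excluded. This proves (b). ∎

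Theorem 1 reduces Problem 1 to the design of a program. The program must recover from arbitrarily small clearances, and it must keep a false start short even when the inherited map is fictitious.

**Theorem 2 (Safety, AGAS and path length).** Let $n\ge3$. There is a $\mathcal C^\infty$ law $\kappa$, depending only on $n,\mu,D$ and satisfying (4), such that in every admissible environment:

1. $\mathcal X_\epsilon$ is forward invariant under (3).
2. The goal is AGAS and locally exponentially stable.
3. For almost every $x_0\in\mathcal X_\epsilon$,
$$\int_0^\infty\|\dot x\|\,dt\le\|x_0\|+C_n\frac{A}{\mu^{n-2}}.\tag{10}$$

The constant $C_n$ does not depend on $D$. The closed loop is $\mathcal C^1$, and it is $\mathcal C^k$ whenever $d$ is $\mathcal C^k$ near the collars.

*Proof.* For $\mu/2\le\|p\|\le D+\mu$ and $0<c\le0.4\mu$, we define a maneuver with tolerance $\delta=c/100$.

**Climbs, for $c<\mu/4$.** Fix a $0.1$-net $u_1,\dots,u_m$ of the unit sphere. For $j=1,\dots,m$, move to $p+\frac c2u_j$ and test the threshold $1.4c$. Stop if the outcome is positive, and otherwise return to $p$. With $J=[0.4c,1.6c]$ this maneuver is valid, and every route has length at most $mc$.

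Suppose $|d(p)-c|<\delta$. By (1), $d(p+\frac c2\eta(p))>1.49c$, so some probe has $d>1.44c$. Every consistent branch therefore stops at a probe with $d>1.39c$, and a run ends with $d>1.38c$.

**Searches, for $c\ge\mu/4$.** Let $\lambda=\mu/(100\sqrt n)$, and take the points of $p+\lambda\mathbb Z^n$ of norm at most $D+\mu$. Two points are adjacent if the closed cubes of side $\lambda$ centered at them touch. Edges have length at most $\mu/100$.

Accept $p$ and perform depth-first search, testing each new point once. Accept it if the test at $0.2\mu$ is positive and the test at $0.6\mu$ is negative. Otherwise step back. When the search finishes, move along the search tree to an accepted point of least norm. This is a finite maneuver, and it is valid with $J=[0.18\mu,0.62\mu]$.

On every branch, consistent or not, the edges used form a tree and each is traversed at most three times. A sequence of consecutive edges in $\{0.1\mu\le d\le0.9\mu\}$ lies in one collar $\mathcal N_i$, as do the cubes centered at its vertices. By (2), its length is at most
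$$\frac{3\mu}{100}\cdot\frac{\operatorname{vol}\mathcal N_i}{\lambda^n}\le C_n\frac{A_i}{\mu^{n-2}}.\tag{11}$$
This bounds both consistent routes and the edge sequences in Theorem 1(c). Also, (2) gives $\mu\le C_nA_i/\mu^{n-2}$.

**Progress of a search.** Let $y_i\in\Sigma_i$ have the least norm $m_i$, so that $m_i\ge\mu$. By the Jordan–Brouwer theorem, $\Sigma_i$ separates $\mathbb R^n$ into two sides. The connected interior of $\mathcal X_\epsilon$ and the ball $\mathcal B(0,m_i)$ both contain $0$ and miss $\Sigma_i$, so they lie on the same side. Hence $\eta(y_i)=-y_i/m_i$.

Consider a search run with $p\in\mathcal N_i$. The connected set $\mathcal N_i\cap\{0.24\mu\le d\le0.55\mu\}$ contains both $p$ and $y_i+0.55\mu\,\eta(y_i)$. The lattice cubes meeting it are connected under adjacency. Their centers have $0.235\mu\le d\le0.555\mu$, so all are accepted. One of them has norm at most $m_i-0.545\mu$.

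Since $d=d_{\Sigma_i}$ on the collar, the run satisfies
$$\|x_{\rm start}\|\ge m_i-0.41\mu,\qquad \|x_{\rm end}\|\le m_i-0.54\mu,\qquad d(x_{\rm end})\ge0.54\mu.\tag{12}$$

**The program.** For each $j\ge0$, cover the compact set
$$\{(p,c):\mu/2\le\|p\|\le D+\mu,\ \ 0.2\mu\,2^{-j}\le c\le0.4\mu\,2^{-j}\}$$
by the trigger sets of finitely many of its maneuvers. The intervals $J_6$ shrink to zero as $j\to\infty$, so these maneuvers form a program. By Assumption 2, every pair $(x,d(x))$ with $0<d(x)\le0.4\mu$ lies in a trigger set.

Apply Theorem 1 with $\alpha=1/100$. Every point of $\Sigma$ is an equilibrium, so uniqueness of solutions gives item 1. Near the goal the closed loop is $\dot x=-x$. The regularity statements follow from (4).

**Convergence.** Take a trajectory described by Theorem 1. Suppose a flight passes a point with $d=s\le0.4\mu$. By (b), a run then begins at a point with $d\ge0.989s$. A run of level $c'$ begins where $d\le1.02c'$. Using continuity when $s>0.4\mu$, we find that the run ending a flight has level
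$$c'\ge0.96\min\{s,0.4\mu\}\quad\text{for every value $s$ of $d$ on that flight.}\tag{13}$$

After a climb of level $c$, the next run thus has level at least $1.3c$. After a search, (12) and (13) show that any next run is a search. So there are finitely many climbs, they precede all searches, and their levels sum to at most $2\mu$.

A flight raises the norm by at most $\mu/100$. If successive searches take place in $\mathcal N_i$ and $\mathcal N_{i'}$, then (12) gives
$$m_{i'}-0.41\mu\le m_i-0.53\mu.$$
Each collar is therefore searched at most once, and there is a last flight. It meets no trigger set, so $d>0.4\mu$ along it. By (b), it converges to the goal. Since $\Sigma$ is null, item 2 follows.

**Length.** Let $\ell$ be the total length of the runs and the false start. The bounds on climbs, (11) and Theorem 1(c) give $\ell\le C_nA/\mu^{n-2}$. Summing (9), the flights have total length at most
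$$\|x_0\|+\ell+2\sum_{\rm flights}\int\|f\|\,dt.$$
By (13), a flight ending in a climb of level $c'$ contributes at most $\alpha c'/0.96$ to the sum. Every other flight contributes at most $\alpha\mu$, and their number is at most one more than the number of collars. The sum is therefore at most $C_nA/\mu^{n-2}$, which proves (10). ∎

To assess (10), we compare it with a much larger class of controllers. A *strategy* may use unlimited memory and randomization. It observes $x$, $d(x)$ and, where defined, $\eta(x)$ at any range. Its cost is its path length, taken to be infinite if it leaves $\mathcal X_\epsilon$ or fails to converge to the goal.

**Theorem 3 (Lower bound).** Let $n\ge3$ and $C_nr_0\le L\le D/2$, with $C_n$ sufficiently large. There is a finite family of admissible environments, each with $c_nL^{n-1}\le A\le C_nL^{n-1}$, with the following property. For every strategy and every start with $2L\le\|x_0\|\le3L$, the expected cost in one of these environments is at least
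$$\|x_0\|+c_n\frac{A}{r_0^{\,n-2}}.$$

*Proof.* On the sphere of radius $L$ about the goal, choose $N\ge c_n(L/r_0)^{n-1}$ small open caps with rim radius $4r_0$ and mutual distance at least $r_0$. Let $E_j$ be the sphere with cap $j$ removed. In environment $j$, the workspace is $\mathbb R^n$ and the obstacle is the closed $r_0$-neighborhood of $E_j$. Outside the obstacle, $d=d_{E_j}-2r_0$.

The nearest point of $E_j$ to $x\neq0$ is its radial projection, unless that projection lies in the cap. In that case it is a rim point. It is unique except on the ray through the center of the cap, where $d_{E_j}\ge4r_0$. So Assumption 1 holds with $h=3r_0$.

Moving directly away from the nearest point leads either to that ray or to infinity, and the ray joins the goal to infinity within $\mathcal X_\epsilon$. So $\mathcal X_\epsilon$ is connected. Its boundary consists of parts of the spheres of radii $L\pm2r_0$ and part of a tube around the rim. This gives Assumption 2 and the area bounds.

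Until the robot's radial projection reaches the closure of cap $j$, a safe path in environment $j$ stays outside the sphere. Its readings are then $d=\|x\|-L-2r_0$ and $\eta=x/\|x\|$, independently of $j$.

Fix the random choices and feed the strategy these readings. Order the closed caps by the times at which its projection first reaches them. Radial projection onto the sphere is 1-Lipschitz outside it. So if cap $j$ is the $k$-th one reached, the cost in environment $j$ is at least $(k-1)r_0$. If it is never reached, the cost is infinite.

Averaging over $j$ and the random choices, some environment has expected cost at least $(N-1)r_0/2\ge c_nL^{n-1}/r_0^{n-2}$. Since $n\ge3$, half of this bound exceeds $3L$ when $L/r_0$ is large. ∎

Because the family is finite, one of its environments is costly for a non-null set of starts. Theorem 3 therefore also applies to guarantees that hold only almost everywhere. The excess lengths in Theorems 2 and 3 differ by at most a factor $C_n(r_0/\mu)^{n-2}$.

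**Remark 1 (Comparison with SPF).** Like SPF, the law (8) equals the nominal input outside the layer and never exceeds it in norm. Unlike SPF, it can move away from the goal for long periods, which is why no comparison of curvatures is needed. We treat only the nominal input $-(x-x_d)$.

**Remark 2 (The cost of removing memory).** Memory is exchanged for spatial resolution. The search trees have exponentially many nodes, and their channels are correspondingly thin. The result determines what smooth static feedback can achieve with exact measurements. It does not provide a practical replacement for SPF. It also bounds length rather than time, since (8) slows down near the cuts.

## 5 Conclusion

In dimension at least three, locally finite programs of range-test maneuvers can be realized by smooth memoryless feedback. Under Assumptions 1 and 2, this yields one safe and almost globally stabilizing law for obstacles of any convexity or topology. For fixed $n$ and $r_0/\mu$, its worst-case path length has the same order as that of the best planner with unlimited memory.

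Three questions remain open here. The first is whether (10) can be achieved in the plane, where channels cannot pass one another. The second is whether the bound $D$ can be dispensed with. The third is how short the paths can be when the measurements have limited precision.

## References

[1] L. Smaili and S. Berkane. A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees. arXiv:2511.09799, 2025.

[2] D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Advances in Applied Mathematics*, 11, 1990.

[3] S. R. Lindemann and S. M. LaValle. Simple and efficient algorithms for computing smooth, collision-free feedback laws over given cell decompositions. *International Journal of Robotics Research*, 28, 2009.

[4] O. Arslan and D. E. Koditschek. Sensor-based reactive navigation in unknown convex sphere worlds. *International Journal of Robotics Research*, 38, 2019.

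[5] S. Paternain, D. E. Koditschek, and A. Ribeiro. Navigation functions for convex potentials in a space with convex obstacles. arXiv:1605.00638, 2016.

[6] L. Smaili and S. Berkane. Real-time sensor-based feedback control for obstacle avoidance in unknown environments. arXiv:2403.08614, 2024.

[7] L. Huber, J.-J. Slotine, and A. Billard. Avoidance of concave obstacles through rotation of nonlinear dynamics. arXiv:2306.16160, 2023.

[8] A. Zheng, S. S. K. S. Narayanan, and U. Vaidya. Safe navigation using density functions. arXiv:2306.15830, 2023.

[9] V. J. Lumelsky and A. A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica*, 2:403–430, 1987.

[10] M. Sawant, I. Polushin, and A. Tayebi. Hybrid feedback control design for non-convex obstacle avoidance. arXiv:2304.10598, 2023.

[11] M. Sawant, I. Polushin, and A. Tayebi. N-dimensional convex obstacle avoidance using hybrid feedback control. arXiv:2403.11279, 2024.

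[12] J. Brown Kramer and L. Sabalka. Multidimensional online robot motion. arXiv:0903.4696, 2009.

[13] D. Chen, L. Devroye, V. Dujmović, and P. Morin. Memoryless routing in convex subdivisions: Random walks are optimal. arXiv:0911.2484, 2009.

[14] G. A. Di Luna, P. Flocchini, N. Santoro, G. Viglietta, and M. Yamashita. Meeting in a polygon by anonymous oblivious robots. arXiv:1705.00324, 2017.

[15] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta. TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications. arXiv:1709.08800, 2017.

[16] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138, 1995.

[17] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *International Journal of Robotics Research*, 18, 1999.

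[18] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.
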